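# The General Policy Gradient Theorem with Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

The *general policy gradient theorem* of Ciosek and Whiteson writes the gradient of the return as an integral of a local gradient, for stochastic and deterministic policies alike. It assumes a continuously differentiable value function, and its proof also needs control of that derivative across states. We prove a version that needs neither. For any policy that is regular at each state separately, the gradient equals the usual integral plus an explicit *defect*, which gives a necessary and sufficient condition for the usual formula. We then show that the defect vanishes when the policy has *half* a square-integrable derivative in Hellinger distance. The stochastic and deterministic policy gradient formulas follow, as identities between weak derivatives, with no moment condition on the score. A companion result gives ordinary differentiability at every parameter. Finally, we prove that the threshold is exact: a modulus of continuity $\omega$ for the policy guarantees the formula if and only if $\int_0^1\omega(h)^2h^{-2}dh<\infty$. The counterexamples satisfy every stated hypothesis of the original theorem.

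## 1. Introduction

Policy gradient methods improve a parameterized policy by following an estimate of the gradient of its return $J$. The estimate is justified by a policy gradient theorem, due to Sutton et al. (2000) for stochastic policies and to Silver et al. (2014) for deterministic ones. Ciosek and Whiteson (2020, Theorem 1) unified the two. Their theorem states that, if the value function is bounded, measurable in the state and continuously differentiable in the parameter $\theta$, then

$$
\nabla J(\theta)=\int d\rho_\theta(s)\,I_G(\theta,s),\qquad I_G(\theta,s)=\nabla_\theta V_\theta(s)-\int d\pi_\theta(a\mid s)\,\nabla_\theta Q_\theta(a,s),\tag{1}
$$

where $\rho_\theta$ is the discounted occupancy measure.

This statement has two shortcomings. First, value functions need not be differentiable (Wang et al., 2023). Second, even when they are, the proof exchanges derivatives with integrals over the whole state space. The established way to justify such an exchange is *domination*, that is, an integrable bound on a full derivative of the value function, the policy or the transition kernel (Rhee and Glynn, 2017). Convergence analyses typically assume a bounded or square-integrable score (Zhang et al., 2021). To our knowledge, it has not been determined how much of this is necessary.

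This article makes three contributions. First, we prove a general policy gradient theorem that assumes neither domination nor differentiability of $V$ (Section 3). It identifies the exact error in (1). Second, we show that this error vanishes when only half a derivative is controlled across states (Section 4). This covers policies whose score has no finite moment, as well as value functions that are nowhere differentiable. Under a uniform version of the condition, a bounded local gradient makes differentiability of $V$ a conclusion (Section 5). Third, we show that the condition is optimal among all moduli of continuity (Section 6). In particular, (1) is false under its original hypotheses, even for a uniformly ergodic process and a smooth, strictly positive policy. Section 7 relates these results to earlier work.

## 2. Background

We consider a Markov decision process (MDP) with standard Borel state and action spaces $S$ and $A$. It has transition kernel $p$, initial distribution $p_0$, discount factor $\gamma\in(0,1)$ and bounded measurable mean reward $R(a,s)$. A policy $\pi_\theta(\cdot\mid s)$ is a probability kernel, jointly measurable in $(\theta,s)$, where $\theta$ lies in an open ball $\Theta\subset\mathbb R^d$. It may be stochastic, deterministic or a mixture. We do not assume ergodicity.

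The policy induces a reward and a state kernel,

$$
r_\theta(s)=\int d\pi_\theta(a\mid s)R(a,s),\qquad P_\theta(\cdot\mid s)=\int d\pi_\theta(a\mid s)\,p(\cdot\mid a,s).
$$

We write $mf=\int f\,dm$ and set

$$
V_\theta=\sum_{t\ge0}\gamma^tP_\theta^tr_\theta,\qquad Q_\theta=R+\gamma pV_\theta,\qquad J(\theta)=p_0V_\theta,\qquad \rho_\theta=\sum_{t\ge0}\gamma^tp_0P_\theta^t .
$$

The constant $M=\sup|R|/(1-\gamma)$ bounds $|V_\theta|$ and $|Q_\theta|$. Expectation over trajectories of $\pi_\theta$ is denoted by $\mathbb E_\theta$.

For finite measures, $\|m-m'\|=\int|dm-dm'|$ is the total variation distance and $H^2(m,m')=\int(\sqrt{dm}-\sqrt{dm'})^2$ is the squared Hellinger distance. Probability measures satisfy $\|m-m'\|\le2H(m,m')$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

The finite-difference form of $I_G$ is

$$
\Xi(\theta,\eta)(s)=V_\eta(s)-\int d\pi_\theta(a\mid s)Q_\eta(a,s).
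$$

The Bellman equations give two further expressions,

$$
\Xi(\theta,\eta)=(V_\eta-V_\theta)-\gamma P_\theta(V_\eta-V_\theta)=(r_\eta-r_\theta)+\gamma(P_\eta-P_\theta)V_\eta.\tag{2}
$$

We use a stopped form of the performance difference lemma of Kakade and Langford (2002).

**Lemma 1 (Performance Difference).** *For every bounded stopping time $T$ of the state sequence,*

$$
J(\eta)-J(\theta)=\mathbb E_\theta\sum_{t<T}\gamma^t\,\Xi(\theta,\eta)(s_t)+\mathbb E_\theta\big[\gamma^T(V_\eta-V_\theta)(s_T)\big].\tag{3}
$$

*Moreover,*

$$
V_\eta-V_\theta=\sum_{t\ge0}\gamma^tP_\theta^t\,\Xi(\theta,\eta),\qquad J(\eta)-J(\theta)=\rho_\theta\,\Xi(\theta,\eta).\tag{4}
$$

*Proof.* Let $f=V_\eta-V_\theta$. We have

$$
f(s_0)-\gamma^Tf(s_T)=\sum_t\mathbf 1_{t<T}\,\gamma^t\big(f(s_t)-\gamma f(s_{t+1})\big).
$$

The event $\{t<T\}$ is determined by $s_0,\dots,s_t$, so taking expectations and using (2) gives (3). Iterating $f=\Xi(\theta,\eta)+\gamma P_\theta f$ gives (4), since $f$ is bounded. ∎

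## 3. Policy Gradients without Domination

We begin with an example in which (1) fails. Let $s=(z,x)\in\mathbb R^2$, let $s_0=(1,0)$, and take

$$
z'=z/\gamma,\qquad x'=x+(1/\gamma-1)a,\qquad R(a,s)=(1-\gamma)\sin(a-x).
$$

Under the linear policy $a=\theta z$, the quantity $\theta z-x$ is conserved. Hence $V_\theta(z,x)=\sin(\theta z-x)$, which is bounded and smooth, and $J(\theta)=\sin\theta$. Yet

$$
I_G(\theta,s)=z\cos(\theta z-x)-\gamma z'\cos(\theta z'-x')=0
$$

for all $\theta$ and $s$. The later actions offset any single change of action to first order, although changing all actions together does change the return. A theorem that covers such policies must therefore contain an additional term.

### 3.1 General Policy Gradient Theorem with Defect

Our only assumption concerns one state at a time.

**Definition 2 (Statewise Regularity).** A policy is *statewise regular* if:

1. for all $\theta$ and $s$, the map $\eta\mapsto\Xi(\theta,\eta)(s)$ is differentiable at $\eta=\theta$, with gradient denoted by $I_G(\theta,s)$; and
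2. there is a finite measurable function $L$ with $|\Xi(\theta,\eta)(s)|\le L(s)|\eta-\theta|$ for all $\theta,\eta,s$.

This $I_G$ is the integrand of (1) with the derivative taken outside. The two agree whenever $V$ is differentiable and can be differentiated under the one-step integrals. The definition does not require $V$ to be differentiable, and it imposes no bound or integrability condition on $L$. By (4) and bounded convergence, it implies that $V_\theta(s)$ and $J$ are continuous in $\theta$.

Fix a unit vector $e$. We write $\partial$ for the derivative along $e$, and $\theta+h$ for $\theta+he$. For a test function $\varphi\in C_c^\infty(\Theta)$, the weak derivative of $J$ is defined by $\langle\partial J,\varphi\rangle=-\int J\,\partial\varphi\,d\theta$. We say that $G_n\to\partial J$ *weakly* if $\int\varphi G_n\,d\theta\to\langle\partial J,\varphi\rangle$ for every such $\varphi$.

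We stop the trajectory at $T_n=\min\{t:\ t=n\text{ or }L(s_t)>n\}$. This rule does not depend on $\theta$, and $T_n\to\infty$ on every trajectory. Define

$$
G_n(\theta)=\mathbb E_\theta\sum_{t<T_n}\gamma^t\,e\cdot I_G(\theta,s_t),\qquad m_n^\theta f=\mathbb E_\theta\big[\gamma^{T_n}f(s_{T_n})\big].
$$

The function $G_n$ is bounded. It is the mean of the expected policy gradient estimator along the stopped trajectory, when the critic is exact. The term missing from (1) is built from

$$
C_n(\theta,h)=\big(m_n^\theta-m_n^{\theta-h}\big)\big(V_{\theta+h}-V_\theta\big),
$$

which pairs a change in where the agent arrives with a change in the value it finds there.

**Theorem 3 (General Policy Gradient Theorem with Defect).** *Let the policy be statewise regular. Let $\varphi\in C_c^\infty(\Theta)$, and choose $\delta>0$ so that the closed $\delta$-neighborhood $K$ of its support lies in $\Theta$. Then the limit*

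$$
\Delta_n(\varphi)=\frac1{\ln4}\lim_{\varepsilon\downarrow0}\int_\varepsilon^\delta\frac{dh}{h^2}\int\varphi(\theta)\,C_n(\theta,h)\,d\theta
$$

*exists. For a constant $c$ depending only on $\varphi$ and $\delta$,*

$$
\Big|\langle\partial J,\varphi\rangle-\int\varphi\,G_n\,d\theta-\Delta_n(\varphi)\Big|\le cM\int_K\mathbb E_\theta\big[\gamma^{T_n}\big]d\theta\ \xrightarrow[n\to\infty]{}\ 0.\tag{5}
$$

*Thus $G_n\to\partial J$ weakly if and only if $\Delta_n(\varphi)\to0$ for every $\varphi$.*

*Suppose in addition that the integral in (1) converges, in the sense that*

$$
\theta\mapsto\int d\rho_\theta(s)\,|I_G(\theta,s)|\quad\text{is locally integrable.}\tag{I}
$$

*Then the defect $\Delta=\lim_n\Delta_n$ exists and, as distributions,*

$$
\partial J=\int d\rho_\theta(s)\,e\cdot I_G(\theta,s)+\Delta .\tag{6}
$$

*Proof.* Fix $n$, and let $\epsilon_n=\int_K\mathbb E_\theta[\gamma^{T_n}]d\theta$. For $0<h\le2\delta$, put

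$$
B_h(\theta)=m_n^\theta(V_{\theta+h}-V_\theta),\qquad q(h)=\frac1h\int\varphi(\theta)\,B_h(\theta-h/2)\,d\theta .
$$

Note that $|B_h(\theta)|\le2M\,\mathbb E_\theta[\gamma^{T_n}]$. We compute $q(0+)$ in two ways.

First, (3) and a change of variables give

$$
q(h)=\int J(\theta)\frac{\varphi(\theta-h/2)-\varphi(\theta+h/2)}h\,d\theta-\int\varphi(\theta+h/2)\,\mathbb E_\theta\sum_{t<T_n}\gamma^t\frac{\Xi(\theta,\theta+h)(s_t)}h\,d\theta .
$$

For $t<T_n$, the last quotient is bounded by $n$ and tends to $e\cdot I_G(\theta,s_t)$. Bounded convergence yields

$$
q(0+)=\langle\partial J,\varphi\rangle-\int\varphi\,G_n\,d\theta.\tag{7}
$$

Second, we have the identity $C_n(\theta,h)=B_h(\theta)+B_h(\theta-h)-B_{2h}(\theta-h)$. For $h\le\delta$, it gives

$$
\int\varphi(\theta)C_n(\theta,h)\,d\theta=2h\big(q(h)-q(2h)\big)+E(h),
$$

where

$$
E(h)=\int\big[\varphi(\theta-h/2)+\varphi(\theta+h/2)-2\varphi(\theta)\big]B_h(\theta-h/2)\,d\theta .
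$$

Taylor's theorem gives $|E(h)|\le\frac12h^2M\|\partial^2\varphi\|_\infty\epsilon_n$. We divide by $h^2$ and integrate, obtaining

$$
\int_\varepsilon^\delta\frac{dh}{h^2}\int\varphi\,C_n\,d\theta=2\int_\varepsilon^{2\varepsilon}q(h)\frac{dh}h-2\int_\delta^{2\delta}q(h)\frac{dh}h+\int_\varepsilon^\delta E(h)\frac{dh}{h^2}.
$$

As $\varepsilon\downarrow0$, the first term tends to $q(0+)\ln4$. In the second, $|q(h)|\le2M\|\varphi\|_\infty\epsilon_n/\delta$. The third converges absolutely and has size at most $\frac12\delta M\|\partial^2\varphi\|_\infty\epsilon_n$. Together with (7), this proves that $\Delta_n(\varphi)$ exists and satisfies the inequality in (5). Since $T_n\to\infty$, bounded convergence gives $\epsilon_n\to0$.

Under (I), dominated convergence gives $G_n\to\int d\rho_\theta\,e\cdot I_G$ in $L^1(K)$. Equation (6) follows from (5). ∎

Suppose that (I) holds and the defect vanishes in each coordinate direction. Then $J$ is a continuous function in $W^{1,1}_{\rm loc}$, so its partial derivatives exist and satisfy (1) for almost every $\theta$. If the right-hand side of (1) is continuous, then $J$ is $C^1$ and (1) holds everywhere. In the opening example, by contrast, the defect is the entire gradient $\cos\theta$.

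### 3.2 Sharing One Derivative between Actor and Critic

The two factors of $C_n$ need to supply only slightly more than one power of $h$ between them. To use this, we first show that an integrable bound on $C_n$ is enough.

**Lemma 4 (Vanishing Defect).** *Let the policy be statewise regular. If $h^{-2}\sup_n|C_n(\theta,h)|$ is integrable on $\operatorname{supp}\varphi\times(0,\delta)$, then $\Delta_n(\varphi)\to0$.*

*Proof.* We have $|C_n(\theta,h)|\le2M(\mathbb E_\theta[\gamma^{T_n}]+\mathbb E_{\theta-h}[\gamma^{T_n}])\to0$ for each $(\theta,h)$. The claim follows by dominated convergence. ∎

The next lemma controls the first factor of $C_n$. Its proof is in the Appendix.

**Lemma 5 (Stability of the Stopped Law).** *For all $n,\theta,\eta$,*

$$
\|m_n^\theta-m_n^\eta\|\le\int d\rho_\theta(s)\,\|P_\theta(\cdot\mid s)-P_\eta(\cdot\mid s)\|,
$$

$$
H^2(m_n^\theta,m_n^\eta)\le9\int d\rho_\theta(s)\,H^2\big(P_\theta(\cdot\mid s),P_\eta(\cdot\mid s)\big).
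$$

**Corollary 6 (Actor-Critic Trade-Off).** *Let the policy be statewise regular, and suppose that for all $\theta,\eta$,*

$$
\sup_s|V_\eta(s)-V_\theta(s)|\le\omega_V(|\eta-\theta|),\qquad\int d\rho_\theta(s)\,\|P_\theta(\cdot\mid s)-P_\eta(\cdot\mid s)\|\le\omega_P(|\eta-\theta|).
$$

*If $\int_0^1\omega_V(h)\omega_P(h)h^{-2}dh<\infty$, then $G_n\to\partial J$ weakly in every direction. In particular, this holds for Hölder exponents $\alpha$ and $\beta$ with $\alpha+\beta>1$.*

*Proof.* Lemma 5 gives $|C_n(\theta,h)|\le\omega_P(h)\omega_V(h)$. Apply Lemma 4 and Theorem 3. ∎

Domination arguments sit at the two ends of this range, where either the critic or the actor carries the whole derivative.

## 4. Policies with Half a Derivative

We now give a condition that does not mention the value function. Define the one-step distance $D_s$ and its average $\mathcal D$ by

$$
D_s(\theta,\eta)^2=|r_\theta(s)-r_\eta(s)|^2+H^2\big(P_\theta(\cdot\mid s),P_\eta(\cdot\mid s)\big),\qquad\mathcal D(\theta,\eta)=\int d\rho_\theta(s)\,D_s(\theta,\eta)^2 .
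$$

We say that the policy has *half a derivative* if, in each coordinate direction,

$$
\theta\mapsto\int_{\{h\in\mathbb R:\ \theta+h\in\Theta\}}\frac{\mathcal D(\theta,\theta+h)}{h^2}\,dh\quad\text{is locally integrable.}\tag{H}
$$

After integration in $\theta$, this has the form of the squared Sobolev seminorm of order $1/2$. Finite Fisher information corresponds to $\mathcal D(\theta,\theta+h)=O(h^2)$, whereas $O(|h|^{1+\epsilon})$ already gives (H).

**Theorem 7 (Half-Derivative Policy Gradient Theorem).** *If the policy is statewise regular and satisfies (H), then $G_n\to\partial J$ weakly in each coordinate direction. If (I) also holds, then $J\in W^{1,1}_{\rm loc}(\Theta)$ and*

$$
\nabla J(\theta)=\int d\rho_\theta(s)\,I_G(\theta,s)\quad\text{for almost every }\theta .
$$

*Proof.* Fix $\theta$, $h$ and $n$. Write $f=V_{\theta+h}-V_\theta$, $\Xi=\Xi(\theta,\theta+h)$, $m=m_n^\theta$ and $m'=m_n^{\theta-h}$.

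The second expression in (2) and the Cauchy–Schwarz inequality give

$$
\Xi(s)^2\le(1+4M^2)\,D_s(\theta,\theta+h)^2.
$$

By (4) and Jensen's inequality, $f^2\le(1-\gamma)^{-1}\sum_k\gamma^kP_\theta^k(\Xi^2)$. The Markov property at $T_n$ then gives

$$
m(f^2)\le\frac1{1-\gamma}\,\mathbb E_\theta\sum_{t\ge T_n}\gamma^t\,\Xi(s_t)^2\le\frac{1+4M^2}{1-\gamma}\,\mathcal D(\theta,\theta+h).\tag{8}
$$

Next, we use the identity

$$
dm-dm'=2\sqrt{dm}\,\big(\sqrt{dm}-\sqrt{dm'}\big)-\big(\sqrt{dm}-\sqrt{dm'}\big)^2 .
$$

Since $|f|\le2M$, it implies

$$
|(m-m')f|\le2H(m,m')\sqrt{m(f^2)}+2MH^2(m,m')\le m(f^2)+(1+2M)H^2(m,m').
$$

Combining this with (8) and Lemma 5, we obtain

$$
|C_n(\theta,h)|\le\frac{1+4M^2}{1-\gamma}\,\mathcal D(\theta,\theta+h)+9(1+2M)\,\mathcal D(\theta,\theta-h).
$$

The right-hand side does not depend on $n$, and (H) makes it integrable against $h^{-2}dh\,d\theta$. Lemma 4 and Theorem 3 finish the proof. ∎

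### 4.1 Stochastic and Deterministic Policies

To recover the two familiar formulas, we need a way to check statewise regularity.

**Lemma 8 (One-Step Smoothness).** *Suppose that, for each $s$, the maps $\theta\mapsto r_\theta(s)$ and $\theta\mapsto P_\theta(\cdot\mid s)$ are Lipschitz and differentiable, the latter in total variation. The Lipschitz constants may depend arbitrarily on $s$. Then the policy is statewise regular, and $I_G=\nabla r_\theta+\gamma(\nabla P_\theta)V_\theta$.*

*Proof.* By (2), we can take $L(s)$ to be the Lipschitz constant of $r_\theta(s)$ plus $M$ times that of $P_\theta(\cdot\mid s)$. These constants are suprema over rational pairs of parameters, so they are measurable. By (4), $V_\eta\to V_\theta$ pointwise and boundedly as $\eta\to\theta$. Each component of $\nabla P_\theta(\cdot\mid s)$ is a finite signed measure, so $(\nabla P_\theta)V_\eta\to(\nabla P_\theta)V_\theta$ at $s$. Expanding $r_\eta-r_\theta$ and $P_\eta-P_\theta$ to first order in (2) gives the formula. ∎

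**Corollary 9 (Stochastic Policy Gradient Theorem).** *Suppose that $\theta\mapsto\pi_\theta(\cdot\mid s)$ is Lipschitz and differentiable in total variation for each $s$. Suppose also that (H) holds with $H(\pi_\theta(\cdot\mid s),\pi_\eta(\cdot\mid s))$ in place of $D_s(\theta,\eta)$. Then Theorem 7 applies, with*

$$
I_G(\theta,s)=\int d\pi_\theta(a\mid s)\,\nabla_\theta\log\pi_\theta(a\mid s)\,Q_\theta(a,s).
$$

*Proof.* Both $r_\theta$ and $P_\theta$ are bounded linear images of $\pi_\theta$, so Lemma 8 gives $I_G=(\nabla\pi_\theta)Q_\theta$. The measure $\nabla\pi_\theta$ vanishes on $\pi_\theta$-null sets, because the probability of such a set is minimal at $\theta$. Its density with respect to $\pi_\theta$ is the score. Finally, data processing gives $D_s^2\le(1+4M^2)H^2(\pi_\theta(\cdot\mid s),\pi_\eta(\cdot\mid s))$, so (H) holds. ∎

**Corollary 10 (Deterministic Policy Gradient Theorem).** *Let $A=\mathbb R^k$ and $a=\mu_\theta(s)$. For each $s$, suppose that $\mu_\theta(s)$ is Lipschitz and differentiable in $\theta$, and that $R(a,s)$ and $p(\cdot\mid a,s)$ are $C^1$ in $a$, the latter in total variation. If (H) holds, then Theorem 7 applies, with*

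$$
I_G(\theta,s)=\nabla_\theta\mu_\theta(s)\,\big[\nabla_aQ_\theta(a,s)\big]_{a=\mu_\theta(s)} .
$$

*Proof.* For fixed $s$, the action $\mu_\theta(s)$ stays in a compact ball, on which $R$ and $p$ are Lipschitz. Apply Lemma 8 and the chain rule. ∎

### 4.2 Gaussian Policies and Other Examples

The following calculations use

$$
\int_{\mathbb R}\min(b^2,\ell^2h^2)\,h^{-2}dh=4b\ell.\tag{9}
$$

Since $D_s$ is bounded, (9) shows that (H) holds whenever $D_s(\theta,\eta)\le\ell(s)|\eta-\theta|$ and $\rho_\theta\ell$ is locally integrable. This includes the usual case of a bounded score. The gain comes from the factor $b$, which allows small fluctuations to be very steep.

Consider a Gaussian policy $\mathcal N(\mu_\theta(s),\sigma^2I)$ whose mean is differentiable in $\theta$, with Lipschitz constant $\ell(s)$ and range of diameter at most $b(s)$. Here $H^2\le\min(2,|\mu_\theta-\mu_\eta|^2/(4\sigma^2))$. By (9), the function in (H), formed from this Hellinger distance, is at most

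$$
\sigma^{-2}\int d\rho_\theta(s)\,\ell(s)\min(b(s),3\sigma).
$$

For example, take $\mu_\theta(s)=z(s)^{-1/2}\sin(z(s)\theta)$ with any measurable feature $z\ge1$. Then $b\ell\le2$, so Corollary 9 applies in every MDP with real actions. The score has size $z^{1/2}|\cos(z\theta)|/\sigma$. If $z(s_t)=2^{t^2}$, then for almost every $\theta$ it has no finite $\rho_\theta$-moment of any positive order, because $\cos(2^{t^2}\theta)$ tends to zero only on a null set.

Two further examples use a state that simply counts time, so that only the reward depends on $\theta$.

- Let $r_\theta(t)=\lambda^{-t/2}\sin(\lambda^t\theta)$ with $\gamma\sqrt\lambda>1$. Then (H) holds by (9), so $G_n\to\partial J$ weakly. At every state, $V_\theta$ is a nowhere differentiable Weierstrass function of $\theta$ (Hardy, 1916).
- Let $r_\theta(t)=\exp(-\gamma^{-4t}(\theta-\theta_t)^2)$, where $(\theta_t)$ is dense in $\Theta$. The $W^{1,1}$ and $H^{1/2}$ seminorms on the line are invariant under dilation, so (I) and (H) both hold. However, $\rho_\theta L=\infty$ on every subinterval of $\Theta$.

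## 5. Differentiability at Every Parameter

We next give a condition for the ordinary gradient to exist at a specified parameter. It does not involve the Hellinger distance, so it can also be applied to deterministic dynamics. Let $\Omega_s(h)$ be the supremum of

$$
\Big|\int d(\pi_y-\pi_x)(a\mid s)\,(Q_z-Q_y)(a,s)\Big|
$$

over triples $x,y,z\in\Theta$ of diameter at most $h$. This function is nondecreasing and at most $4M$.

**Theorem 11 (Pointwise Policy Gradient Theorem).** *Suppose that $I_G$ exists for all parameters and states, as in part 1 of Definition 2. Let $w$ be a finite measurable function such that each state satisfies one of the following:*

*(a) $|\Xi(x,y)(s)|\le w(s)|y-x|$ for all $x,y\in\Theta$;*

*(b) $\sup_{x\in\Theta}|I_G(x,s)|+2\int_0^\infty\Omega_s(h)h^{-2}dh\le w(s)$.*

*Then $J$ is differentiable, with $\nabla J(\theta)=\int d\rho_\theta(s)I_G(\theta,s)$, at every $\theta$ where $\rho_\theta w<\infty$.*

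Case (a) is the classical domination condition. The new content is that (b) implies it.

*Proof.* Fix a state satisfying (b), and omit it from the notation. Expanding the definition of $\Xi$ gives

$$
\Xi(x,z)-\Xi(x,y)-\Xi(y,z)=\int d(\pi_y-\pi_x)\,(Q_z-Q_y).\tag{10}
$$

Since $\Omega(h)/(2h)\le\int_h^{2h}\Omega(u)u^{-2}du$, we have $\Omega(h)=o(h)$. Taking $z=x$ in (10) gives $\Xi(y,x)=-\Xi(x,y)+o(|y-x|)$.

Fix $g>\sup_x|I_G(x)|$. Every $x$ then has a neighborhood in which both $|\Xi(x,y)|$ and $|\Xi(y,x)|$ are at most $g|y-x|$.

Take a segment in $\Theta$ and identify it with $[0,\ell]$. It has a finite partition $(x_i)$ with $|\Xi(x_i,x_{i+1})|\le g(x_{i+1}-x_i)$ for every $i$. To see this, consider the supremum of the points that can be reached from $0$ by such partitions. The neighborhood property shows that it can itself be reached, and that it equals $\ell$. For this partition, $|\sum_i\Xi(x_i,x_{i+1})|\le g\ell$.

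We now delete interior points one at a time, following Young (1936). When $k$ interior points remain, one of them has its two neighbors within distance $2\ell/k$ of each other. By (10), deleting it changes the sum by at most $\Omega(2\ell/k)$. Therefore

$$
|\Xi(0,\ell)|\le g\ell+\sum_{k\ge1}\Omega(2\ell/k)\le g\ell+\int_0^\infty\Omega(2\ell/u)\,du=\ell\Big(g+2\int_0^\infty\frac{\Omega(h)}{h^2}dh\Big).
$$

Letting $g$ decrease to $\sup_x|I_G(x)|$ proves (a).

Thus (a) holds at every state, and in particular $|I_G|\le w$. By (4),

$$
\frac{|J(\eta)-J(\theta)-(\eta-\theta)\cdot\rho_\theta I_G(\theta,\cdot)|}{|\eta-\theta|}\le\int d\rho_\theta(s)\,\frac{|\Xi(\theta,\eta)(s)-(\eta-\theta)\cdot I_G(\theta,s)|}{|\eta-\theta|}.
$$

The integrand is at most $2w$ and tends to zero as $\eta\to\theta$. Dominated convergence completes the proof. ∎

**Corollary 12 (Automatic Differentiability).** *Suppose that $I_G$ exists everywhere and is bounded, and that*

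$$
|r_\theta(s)-r_\eta(s)|+\|P_\theta(\cdot\mid s)-P_\eta(\cdot\mid s)\|\le\omega(|\eta-\theta|)\quad\text{for all }\theta,\eta,s,\tag{11}
$$

*where $\omega$ is a modulus with $\int_0^1\omega(h)^2h^{-2}dh<\infty$. Then $J$ and every $V_\theta(s)$ are differentiable in $\theta$, and (1) holds at every $\theta$.*

*Proof.* Equations (2) and (4) give $\sup_s|V_z-V_y|\le(1+M)\,\omega(|z-y|)/(1-\gamma)$. The right-hand side of (10) equals $\gamma(P_y-P_x)(V_z-V_y)$. Hence

$$
\Omega_s(h)\le\min\big(4M,\ (1+M)\,\omega(h)^2/(1-\gamma)\big),
$$

and Theorem 11 applies with constant $w$. Taking $p_0=\delta_s$ shows that $V_\theta(s)$ is differentiable, with gradient bounded by $w/(1-\gamma)$. This bound permits differentiation under the one-step integrals, so $I_G$ has the form given in (1). ∎

## 6. Sharpness

We show that the conditions above cannot be relaxed. All the counterexamples use the same MDP, with any $\gamma\in(0,1)$ and a scalar parameter.

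Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\langle f\rangle$ denote the average of $f$ over $\mathbb T$. The states are $(t,x)\in\{0,1,\dots\}\times\mathbb T$, and $s_0=(0,0)$. An action is a pair $(y,\xi)\in\mathbb T\times\{-1,1\}$, and it earns reward $\xi$. With probability $1/2$, the next state is $(t+1,y)$. Otherwise it is $(0,x')$, with $x'$ uniform. This reset makes the process uniformly ergodic under every policy.

We call a policy for this MDP *deceptive* if:

- its density with respect to the uniform law on actions is smooth in $(\theta,x,y)$ and takes values in $[1/4,9/4]$;
- its value function is bounded and is smooth in $(\theta,x)$; and
- $I_G(\theta,s)=0$ for all $\theta$ and $s$, but $J(\theta)=c\sin(N\theta)$ for some $c,N>0$.

A deceptive policy is statewise regular by Lemma 8, and it satisfies (I). It also meets the stated hypotheses of the general and stochastic policy gradient theorems of Ciosek and Whiteson (2020). Nevertheless, (1) fails outside a discrete set of parameters.

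**Theorem 13 (Exact Threshold).** *A deceptive policy exists under each of the following requirements.*

1. *Given a modulus with $\int_0^1\omega(h)^2h^{-2}dh=\infty$, the bound (11) holds, and both $D_s(\theta,\eta)$ and $H(\pi_\theta(\cdot\mid s),\pi_\eta(\cdot\mid s))$ are at most $\omega(|\eta-\theta|)$ at every state.*
2. *Given $\alpha,\beta\in(0,1)$ with $\alpha+\beta=1$, the two bounds in Corollary 6 hold with $\omega_V(h)=O(h^\alpha)$ and $\omega_P(h)=O(h^\beta)$.*
3. *Given a modulus with $\omega(h)/h\to\infty$ as $h\downarrow0$, we have $\sup_s|V_\eta(s)-V_\theta(s)|\le\omega(|\eta-\theta|)$.*

Together with Theorem 7 and Corollary 12, part 1 shows that a modulus guarantees the formula exactly when $\int_0^1\omega(h)^2h^{-2}dh<\infty$. For a modulus that behaves like $\sqrt h\,(\log(1/h))^{-p}$ near zero, this means $p>1/2$. Part 3 shows that no uniform modulus for $V$ weaker than Lipschitz is sufficient by itself.

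The construction makes the value at each level vary with $\theta$ only because the value at the next level does.

**Lemma 14 (Construction).** *Let $(b_j)_{j\ge0}$ and $(c_j)_{j\ge0}$ be nonnegative sequences, each with sum at most $1/2$, such that $\sum_j2^jb_jc_j=\infty$. Put $\omega_b(h)=\sum_jb_j\min(2,2^jh)$, and define $\omega_c$ likewise. There is a deceptive policy such that, at every state and with $h=|\eta-\theta|$,*

$$
|r_\eta-r_\theta|=|V_\eta-V_\theta|\le\omega_c(h),\qquad\max\big(\|P_\eta-P_\theta\|,\,H(P_\eta,P_\theta)\big)\le\omega_b(h),
$$

*and $H^2(\pi_\eta,\pi_\theta)\le2\omega_b(h)^2+\omega_c(h)^2/2$.*

*Proof.* For integers $N_0<N_1<\cdots$, define

$$
u_t(x)=\sum_{j\le N_t}c_j\sin(2^jx),\qquad v_t(x)=\sum_{j\le N_t}b_j\cos(2^jx).
$$

These functions are bounded by $1/2$, and their increments are bounded by $\omega_c$ and $\omega_b$ respectively. Orthogonality gives

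$$
\langle u_t\rangle=\langle v_t\rangle=\langle u_tv_t\rangle=0,\qquad\Lambda_t:=\langle v_tu_t'\rangle=\tfrac12\sum_{j\le N_t}2^jb_jc_j.\tag{12}
$$

Let $N_0$ be the first index with $c_{N_0}>0$. Given $N_t$, choose $N_{t+1}$ so large that

$$
k_t=\frac{2u_t'}{\gamma\Lambda_{t+1}}\qquad\text{satisfies}\qquad2\|k_t\|_\infty+\|k_t'\|_\infty\le\min(1,\omega_b(1)).
$$

This is possible because $\sum_j2^jb_jc_j$ diverges. Concavity and monotonicity give $\omega_b(h)\ge\omega_b(1)\min(1,h)$, so the increments of $k_t$ are also bounded by $\omega_b$.

At state $(t,x)$, the policy draws $\xi$ and $y$ independently. The sign $\xi$ has mean $u_t(\theta+x)$. With respect to the uniform law, $y$ has density

$$
f_\theta(y)=1+k_t(\theta+x)\,v_{t+1}(\theta+y)\in[1/2,3/2].
$$

Thus $r_\theta(t,x)=u_t(\theta+x)$. By (12),

$$
P_\theta r_\theta(t,x)=\tfrac12\langle u_0\rangle+\tfrac12\langle u_{t+1}\rangle+\tfrac12k_t(\theta+x)\langle v_{t+1}u_{t+1}\rangle=0 .
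$$

It follows that $V_\theta=r_\theta$ and $J(\theta)=c_{N_0}\sin(2^{N_0}\theta)$.

Only two levels can be reached in one step, so we may differentiate under the one-step integral. Derivatives of periodic functions have mean zero, and hence

$$
I_G=\partial V_\theta-\gamma P_\theta\,\partial V_\theta=u_t'(\theta+x)-\tfrac\gamma2\,k_t(\theta+x)\,\Lambda_{t+1}=0 .
$$

So the policy is deceptive.

It remains to check the bounds. The bound on $r$ and $V$ is the one for $u_t$. We have $|f_\eta-f_\theta|\le2\omega_b(h)$. Since both densities are at least $1/2$, this gives $H^2(f_\eta,f_\theta)\le2\omega_b(h)^2$. The reset halves both the total variation distance and the squared Hellinger distance, which proves the bounds on $P$. The probabilities of $\xi$ lie in $[1/4,3/4]$, so the squared Hellinger distance between its two laws is at most $\omega_c(h)^2/2$. The bound on $\pi$ follows because $H^2$ is subadditive over products. ∎

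*Proof of Theorem 13.* In parts 1 and 3, let $\kappa=\min(1/4,\,1/(2\omega(1)))$.

For part 1, let $\sigma_j$ be the slope of the chord of $\omega$ over $[2^{-j-1},2^{-j}]$, and let $\sigma_{-1}=0$. By concavity and monotonicity, $a_j=2^{-j}(\sigma_j-\sigma_{j-1})\ge0$. By Tonelli's theorem,

$$
\tilde\omega(h):=\sum_{j\ge0}a_j\min(1,2^jh)=\int_0^h\sum_{j:\,2^{-j}>u}(\sigma_j-\sigma_{j-1})\,du .
$$

The integrand equals $\sigma_i$ on $(2^{-i-1},2^{-i})$ and vanishes for $u>1$. So $\tilde\omega$ interpolates $\omega$ linearly between the points $2^{-i}$ and is constant beyond $1$. In particular, $\tilde\omega\le\omega$ and $\sum_ja_j=\omega(1)$. Evaluating at $h=2^{-i}$ gives

$$
2^{i/2}\omega(2^{-i})=\sum_{j\ge0}2^{-|i-j|/2}\,\big(2^{j/2}a_j\big).
$$

The left-hand side is not square summable, because $\sum_i2^i\omega(2^{-i})^2\ge\int_0^1\omega(h)^2h^{-2}dh=\infty$. Convolution with a summable sequence preserves square summability, so $\sum_j2^ja_j^2=\infty$. Apply Lemma 14 with $b_j=c_j=\kappa a_j$. Then $\omega_b=\omega_c\le2\kappa\tilde\omega\le\omega/2$, which gives all three required bounds.

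For part 2, take $b_j=\kappa'2^{-j\beta}$ and $c_j=\kappa'2^{-j\alpha}$, with $\kappa'>0$ small enough that both sums are at most $1/2$. Every term $2^jb_jc_j$ equals $\kappa'^2$. Summing geometric series gives $\omega_b(h)=O(h^\beta)$ and $\omega_c(h)=O(h^\alpha)$.

For part 3, choose $j_1<j_2<\cdots$ with $2^{j_i}\omega(2^{-j_i})\ge4^i$. Set $b_{j_i}=\kappa2^{-i}$ and $c_{j_i}=\kappa2^{-i}\omega(2^{-j_i})$, and let all other coefficients be zero. Then $2^{j_i}b_{j_i}c_{j_i}\ge\kappa^2$ for every $i$, so Lemma 14 applies. Every modulus satisfies $\omega(u)\min(1,h/u)\le\omega(h)$. Hence $\omega_c\le2\kappa\omega\le\omega$. ∎

## 7. Related Work

We compare our results with two lines of work and then credit the techniques we have borrowed.

### 7.1 Policy Gradient Theorems

The integrand $I_G$, and the idea of deriving the stochastic and deterministic theorems from it, are due to Ciosek and Whiteson (2020). Their conclusion is correct when $\nabla_\theta V$ is uniformly bounded, which falls under case (a) of Theorem 11. Bhandari and Russo (2019) also treat both kinds of policy, assuming differentiability of a one-step objective after it has been averaged over states.

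Cai et al. (2018) prove a deterministic theorem under restrictions on the discount factor or on the Jacobians of the dynamics. Wang et al. (2023) point out that the usual proof needs a discounted tail of $\nabla_\theta V$ to vanish, and they show that the return can be fractal. Na and Lee (2026) use Gaussian smoothing to obtain a soft deterministic gradient. The failure studied here differs from nondifferentiability: in Section 6, both sides of (1) exist and are smooth, but they are unequal.

### 7.2 Sensitivity Analysis of Markov Chains

Derivatives of Markov chain expectations have been studied through likelihood ratios (Glynn and L'Ecuyer, 1995) and measure-valued differentiation (Heidergott and Vázquez-Abad, 2006). The closest general result we know is Theorem 3.1 of Rhee and Glynn (2017). Its Lyapunov conditions make a weighted envelope of the kernel's derivative integrable against the occupancy measure. In our setting, this yields case (a) of Theorem 11. Their result also covers unbounded rewards and random horizons, which we do not treat.

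Zhang et al. (2021) study convergence for weakly smooth policies. They require a Hölder continuous, square-integrable score, which is more than one derivative of the policy. Condition (H) controls only half a derivative.

### 7.3 Techniques from Analysis

Recovering a derivative from second differences, as in Theorem 3, goes back to Marchaud (1927). Expressing the failure of a formal identity through products of increments is modeled on the energy defect of Duchon and Robert (2000). The condition $\alpha+\beta>1$, the deletion argument and the use of trigonometric series at the critical exponent come from Young (1936). Passing an error to ever higher frequencies, as in Lemma 14, is in the spirit of Nash (1954). The chain rule behind Lemma 5 is due, up to its constant, to Jayram (2009).

## 8. Conclusions

We proved a general policy gradient theorem for statewise regular policies and identified the term that the usual formula omits. This term vanishes when the policy has half a derivative, and no weaker modulus of continuity suffices. Table 1 collects the results.

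| Condition across states | Conclusion | Sharpness |
|---|---|---|
| None | $\nabla J=\int I_G\,d\rho+\Delta$ | Exact identity |
| Hölder exponents with $\alpha+\beta>1$ | (1) almost everywhere | Fails at $\alpha+\beta=1$ |
| Half a derivative, (H) | (1) almost everywhere | Fails for every modulus with $\int_0^1\omega^2h^{-2}dh=\infty$ |
| (11) with $\int_0^1\omega^2h^{-2}dh<\infty$, and bounded $I_G$ | $V$ differentiable, (1) everywhere | Fails for every other modulus |

*Table 1: Results for statewise regular policies satisfying (I).*

Our results assume bounded rewards and discounting. Condition (H) is optimal among moduli, but it is not necessary for an individual MDP. In particular, it typically fails when both the policy and the dynamics are deterministic, where Theorems 3 and 11 remain available.

## Appendix A. Proof of Lemma 5

We first prove a chain rule. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(s_0,\dots,s_n)$ for Markov chains with a common initial law and kernels $P$ and $P'$. Put $h_t=H^2(P(\cdot\mid s_t),P'(\cdot\mid s_t))$. We claim that

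$$
H^2(\mathbb P,\mathbb P')\le9\,\mathbb E\sum_{t<n}h_t,\tag{13}
$$

where the expectation is under $\mathbb P$.

Consider the density, with respect to $P(\cdot\mid s_t)$, of the absolutely continuous part of $P'(\cdot\mid s_t)$. Let $Y_t$ be its square root, evaluated at $s_{t+1}$. Conditionally on $s_0,\dots,s_t$, we have $\mathbb EY_t=1-h_t/2$ and $\mathbb EY_t^2\le1$. Hence $\mathbb E(1-Y_t)^2\le h_t$ under the same conditioning.

Set $X_t=\prod_{i<t}Y_i$. Since $X_n^2\,d\mathbb P\le d\mathbb P'$, we have $H^2(\mathbb P,\mathbb P')\le2(1-\mathbb EX_n)$. For $x,y\ge0$,

$$
\frac1{1+xy}-\frac1{1+x}=\frac{x(1-y)}{(1+x)^2}+\frac{x^2(1-y)^2}{(1+x)^2(1+xy)} .
$$

Take $x=X_t$ and $y=Y_t$. The conditional mean of the right-hand side is at most $h_t/8+h_t$. Summing over $t$ and using $\frac1{1+x}-\frac12\ge\frac{1-x}4$, we obtain

$$
\frac{1-\mathbb EX_n}4\le\mathbb E\frac1{1+X_n}-\frac12\le\frac98\,\mathbb E\sum_{t<n}h_t .
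$$

This proves (13). Replacing the kernels one step at a time also gives the standard bound

$$
\|\mathbb P-\mathbb P'\|\le\mathbb E\sum_{t<n}\|P(\cdot\mid s_t)-P'(\cdot\mid s_t)\|.\tag{14}
$$

Now add an absorbing state $\dagger$, and apply (13) and (14) to the kernels $\gamma P_\theta+(1-\gamma)\delta_\dagger$ and $\gamma P_\eta+(1-\gamma)\delta_\dagger$. At $s\in S$, their total variation and squared Hellinger distances are $\gamma$ times those of $P_\theta$ and $P_\eta$. At $\dagger$, both distances are zero. The law of the first chain at time $t$, restricted to $S$, is $\gamma^tp_0P_\theta^t$. The right-hand sides of (13) and (14) are therefore at most the bounds in Lemma 5.

Finally, map each path to $s_{T_n}$ if it survives until $T_n$, and to $\dagger$ otherwise. This map does not depend on the parameter. The image laws, restricted to $S$, are $m_n^\theta$ and $m_n^\eta$. Neither distance increases under a measurable map or a restriction, and the lemma follows. ∎
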